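# Near-Optimal Lower Bounds for Zeroth-Order Non-Convex Sampling and Optimization under Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Langevin methods sample a non-convex Gibbs measure on $\mathbb R^d$ from function values. Their guarantees depend on $\kappa$, the product of the smoothness constant and the log-Sobolev or Poincaré constant. We determine the optimal number of queries up to powers of $\log(\kappa d)$, for large $d$ and $\kappa\le\exp(d^{1/200})$. Under a log-Sobolev inequality with $\kappa\ge\log^7d$, every randomized sampler needs $\widetilde\Omega(\kappa d)$ exact function values from a Gaussian start. Under a Poincaré inequality with $\kappa$ above a fixed power of $d$, it needs $\widetilde\Omega(\kappa d\Delta)$. Here $e^\Delta$ bounds the initial density ratio, and $\Delta$ lies between a constant and $d$. In the same range of $\kappa$, global minimization at the accuracy $\widetilde O(d)$ of a Gibbs sample, starting from $\Delta=\widetilde O(d)$, needs $\widetilde\Omega(\kappa d^2)$ values. All three bounds match known upper bounds.

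## 1. Introduction

Langevin dynamics reduces non-convex optimization to sampling from a Gibbs measure, at a cost governed by an isoperimetric constant [16]. Liu and Wang [13] asked whether this approach works when only noisy values of the loss are available. They proposed zeroth-order stochastic gradient Langevin dynamics (ZSGLD) for this purpose. The underlying question is how many function values the task requires.

The best known algorithm [6] uses about $\kappa d$ values under a log-Sobolev inequality and $\kappa d\Delta$ under a Poincaré inequality. Each factor has a natural source. Leaving a local minimum takes time $\kappa$, estimating a gradient takes $d$ values, and forgetting the initialization takes $\Delta$ relaxation times.

It is not clear that these costs must multiply. In the hidden-cap examples behind the factor $\kappa$, an algorithm waits to hit a rare region, and a function value detects that region as well as a gradient does. An algorithm with memory can also reuse what it learned in one local minimum when it reaches the next.

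We prove that the costs do multiply, for every algorithm and without noise. The table lists the resulting complexities for large $d$ and $\kappa\le\exp(d^{1/200})$, where $C_0$ is a universal constant.

| Task | Isoperimetry | Initialization | Queries |
|---|---|---|---|
| Sampling | log-Sobolev, $\kappa\ge\log^7d$ | $\Delta=d$ | $\widetilde\Theta(\kappa d)$ |
| Sampling | Poincaré, $\kappa\ge d^{C_0}$ | $C_0\le\Delta\le d$ | $\widetilde\Theta(\kappa d\Delta)$ |
| Minimization to error $\frac12d\log^2(\kappa d)$ | Poincaré, $\kappa\ge d^{C_0}$ | $\Delta=2d\log^2(\kappa d)$ | $\widetilde\Theta(\kappa d^2)$ |

Our main device is a *gate* built from a weak random polynomial. The exit from a local minimum is visible only where this polynomial is unusually low. Typical points of the Gibbs measure have that property, so the gate does not slow the diffusion. An algorithm must pay nearly $d$ queries for each essentially new point with that property.

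## 2. Related Work

Zeroth-order Langevin methods are analyzed in [4, 13, 14, 17]. We do not use the convergence theorem of [13]. It requires the dissipativity constant to exceed the smoothness constant, which cannot happen. The upper bounds that we match are due to Chen, Chewi, Daskalakis and Rakhlin [6], who anticipate that sublinear dependence on $d$ is impossible. With gradients, the dependence on $d$ can be subpolynomial even beyond log-concavity [9].

The closest lower bound is the $\Omega(\kappa)$ bound of Zhou and Suzuki [21] under a log-Sobolev inequality. It uses a hidden cap, as we do. Other sampling lower bounds appear in [7, 8, 10]. Recent dimension-dependent bounds for zeroth-order optimization treat convex losses or stationary points [11, 19, 20]. We know of no earlier sampling lower bound containing the product $\kappa d$ for exact function values.

Several ingredients are classical. Hiding a sequence of discoveries goes back to Aldous [1] and to chain constructions such as [5]. The random polynomial is a high-temperature spin glass, handled by Gaussian concentration [18]. Our Poincaré inequality combines two-scale estimates [12, 15], Lyapunov estimates [2] and canonical paths.

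## 3. Notation

The letters $c,C$ denote positive universal constants that may change between lines. The dimension $d$ always exceeds a universal constant. We set $\Lambda=\log(\kappa d)$, and a tilde hides powers of $\Lambda$. We write $\nu$ for standard Gaussian measure, $\mathrm{TV}$ for total variation distance and $\mathcal W$ for 2-Wasserstein distance.

## 4. Models and Algorithms

### 4.1. Oracle and Assumptions

The target is $\omega\propto e^{-L}$, with the inverse temperature absorbed into $L$.

**Assumption 4.1** *The gradient $\nabla L$ is $T$-Lipschitz.*

**Assumption 4.2** *One of the following holds for all smooth compactly supported $f$:*
$$\text{(LS)}\quad \mathrm{Ent}_\omega(f^2)\le\frac{2\kappa}T\,\mathbb E_\omega\|\nabla f\|^2,\qquad\qquad\text{(P)}\quad \mathrm{Var}_\omega(f)\le\frac\kappa T\,\mathbb E_\omega\|\nabla f\|^2 .$$

**Assumption 4.3** *The algorithm knows an initial law $\mathbb P_0$ with $d\mathbb P_0/d\omega\le e^\Delta$.*

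Rescaling $x$ changes $T$ and leaves $\kappa$ and $\Delta$ unchanged.

The oracle of [13] returns $L(x)+\mathcal N(0,\sigma^2)$. We prove lower bounds for a stronger oracle. A *query* is a pair $(x,u)$, and its answer is the exact pair $L(x)$, $\langle u,\nabla L(x)\rangle$. An *algorithm* is any measurable, randomized, adaptive procedure that makes queries and outputs a point $X$. Its computation and memory are unrestricted.

### 4.2. Zeroth-order Langevin Algorithms

ZSGLD makes two queries per step and is an algorithm in this sense. Our benchmark is the following guarantee for a proximal sampler.

**Proposition 4.4** ([6, Theorem 3.5]) *Suppose Assumptions 4.1–4.3 hold and $1\le\Delta\le d^2$. Given values with noise $\mathcal N(0,\sigma^2)$, one can achieve $\mathrm{TV}(\mathrm{Law}(X),\omega)\le1/10$ using $\widetilde O(\kappa(d+\Delta)(1+\sigma^2))$ values under (LS), and $\widetilde O(\kappa(d+\Delta)\Delta(1+\sigma^2))$ values under (P).*

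### 4.3. A Random Landscape with a Gate

From now on, assume $\log^7d\le\kappa\le\exp(d^{1/200})$. Set
$$k=\lceil\Lambda^4\rceil,\qquad \eta=\frac d{k^8},\qquad R=\frac{\sqrt d}k,\qquad p=e^{-t^2/2}=\frac{\Lambda^5}\kappa. \tag{4.1}$$
Thus $t^2\le2\Lambda$, and $t\to\infty$ as $d\to\infty$.

Let $G\in(\mathbb R^{d+1})^{\otimes k}$ have independent standard Gaussian entries, and define
$$g(x)=\sqrt\eta\,\langle G,\Theta(x)^{\otimes k}\rangle,\qquad \Theta(x)=\frac{(x,\sqrt d)}{\sqrt{\|x\|^2+d}}. \tag{4.2}$$
Every $g(x)$ has variance $\eta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals one on $[\frac12,\infty)$. The gate is
$$\Gamma(x)=\chi\big(-g(x)/\eta\big)\,\chi\big(1-k(\|x\|^2/d-1)\big). \tag{4.3}$$
If $\Gamma(x)>0$, then $g(x)<-\eta/4$ and $\|x\|^2<d(1+1/k)$.

## 5. Main Theory

We first show that the landscape is a small perturbation and that it decorrelates quickly. Let $\|G\|$ be the maximum of $\langle G,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors.

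**Lemma 5.1** *With probability at least $1-e^{-kd}$ we have $\|G\|\le k\sqrt d$. On this event, everywhere,*
$$|g|\le\frac d{k^3},\quad\|\nabla g\|\le\frac{\sqrt d}{k^2},\quad\|\nabla^2g\|\le\frac Ck,\quad\|\nabla\Gamma\|\le\frac{Ck^6}{\sqrt d},\quad\|\nabla^2\Gamma\|\le\frac{Ck^{12}}d. \tag{5.1}$$
*Moreover, for $\|x\|,\|x'\|\le2\sqrt d$,*
$$|\mathbb E\,g(x)g(x')|\le\eta\exp(-ck\|x-x'\|^2/d). \tag{5.2}$$

Next, the landscape barely changes low-dimensional marginals, and its Gibbs measure puts most of its mass where the gate is open.

**Lemma 5.2** *Fix $a\in[0,1]$, a subspace $V$ of dimension at most two, and $z\in V$ with $\|z\|\le R$. With probability at least $1-e^{-c\eta}$, the measure*
$$e^{-ag(z+y)-a^2\eta/2}\,\nu(dy),\qquad y\in V^\perp,$$
*has mass in $[0.4,3]$. If $a=1$, then with the same probability all but $0.01$ of its mass satisfies $g(z+y)\le-0.6\eta$ and $\|z+y\|^2\le d(1+\frac1{3k})$.*

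The key lemma says that $N$ queries are worth only about $N/\eta$ attempts at a gated cap.

**Lemma 5.3** *Let $N\le e^{2\Lambda}$. Choose $(x_i,u_i)$, $i\le N$, adaptively from the earlier observations $g(x_i)$, $\langle u_i,\nabla g(x_i)\rangle$ and from randomness independent of $G$. Conditionally on $G$ and that randomness, let $v$ be uniform on the unit sphere of a subspace of dimension at least $d-1$. Then*
$$\mathbb P\big(\exists i:\ \Gamma(x_i)>0,\ \langle v,x_i\rangle>t\big)\le CNp/\eta .$$

These lemmas lead to the main results.

**Theorem 5.4** *Let $\log^7d\le\kappa\le\exp(d^{1/200})$. For every algorithm making at most $\kappa d/\Lambda^{38}$ queries, there is an instance satisfying Assumptions 4.1, 4.2 (LS) and 4.3, with $\Delta=d$ and Gaussian $\mathbb P_0$, on which*
$$\mathrm{TV}(\mathrm{Law}(X),\omega)\ge\frac12,\qquad \mathcal W(\mathrm{Law}(X),\omega)\ge\frac1{2\sqrt T}. \tag{5.3}$$

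**Theorem 5.5** *There is a universal $C_0$ with the following property. Let $d^{C_0}\le\kappa\le\exp(d^{1/200})$ and $C_0\le\Delta\le d$. For every algorithm making at most $\kappa d\Delta/\Lambda^{142}$ queries, there is an instance satisfying Assumptions 4.1, 4.2 (P) and 4.3 on which (5.3) holds.*

**Theorem 5.6** *Let $\kappa$ be as in Theorem 5.5. For every algorithm making at most $\kappa d^2/\Lambda^{142}$ queries, there is an instance satisfying Assumptions 4.1, 4.2 (P) and 4.3, with $\Delta=2d\Lambda^2$, on which*
$$\mathbb P\big(L(X)-\min L\ge d\Lambda^2/2\big)\ge0.8 .$$

**Remark 5.7** *Proposition 4.4 matches all three theorems up to logarithms when $\sigma=\widetilde O(1)$. For Theorem 5.6 this follows from an entropy argument of [16]. Under (P), the covariance of $\omega$ is at most $(\kappa/T)I$, so its entropy is at most $\frac d2\log(2\pi e\kappa/T)$. Smoothness gives $\int e^{-(L-\min L)}\ge(2\pi/T)^{d/2}$. Hence $\mathbb E_\omega L-\min L\le\frac d2\log(e\kappa)$. By Markov's inequality, a Gibbs sample has error below $d\Lambda^2/2$ with probability $1-o(1)$.*

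The proofs are in Appendix B.

## 6. Discussions and Examples

### 6.1. Scope of Assumptions

Our instances are dissipative, as required in [13, 16]. In the coordinates of the proofs, they satisfy $\langle x,\nabla L(x)\rangle\ge\frac12\|x\|^2-b$. One can take $b=d$ in Theorem 5.4 and $b=d^C$ in Theorems 5.5 and 5.6. Adding a constant makes them nonnegative.

The lower bounds hold at every noise level, but we claim sharpness only for $\sigma=\widetilde O(1)$. Here $\sigma$ is measured after absorbing the inverse temperature. We do not settle the Poincaré case for small $\kappa$ or for $\Delta$ much larger than $d$. The logarithmic exponents are not optimized.

### 6.2. Examples of Algorithms

Under (LS), no choice of probing distribution, step size or control variate lets ZSGLD sample in fewer than $\widetilde\Omega(\kappa d)$ steps on all instances of Theorem 5.4. The same holds for random-walk Metropolis and for methods that use one partial derivative per step. Population and surrogate methods need the same total number of evaluations.

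A full gradient costs $d$ queries in our model. In its stated range, Theorem 5.5 therefore gives a lower bound of $\widetilde\Omega(\kappa\Delta)$ exact *gradient* evaluations. Thus the linear dependence on $\Delta$ in Poincaré-based guarantees is necessary for first-order samplers too.

## 7. Conclusion

In the ranges above, the costs of leaving local minima, working without derivatives and forgetting the initialization multiply for every algorithm. Existing zeroth-order samplers are therefore optimal up to logarithms. Given only smoothness and a spectral gap, they are also nearly optimal global optimizers at the accuracy of Theorem 5.6.

## References

[1] Aldous, D. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11, 1983.

[2] Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

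[4] Bruno, S. and Lim, D.-Y. Zeroth-order Langevin dynamics for stochastic nonconvex optimization: curvature regularization and non-asymptotic guarantees. arXiv:2611.10461, 2026.

[5] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[6] Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[7] Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

[8] Chewi, S., Gerber, P., Lee, H., and Lu, C. Fisher information lower bounds for sampling. arXiv:2210.02482, 2022.

[9] Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., and Chen, Y. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

[10] He, Y. and Zhang, C. On the query complexity of sampling from non-log-concave distributions. In *COLT*, 2025.

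[11] Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[12] Lelièvre, T. A general two-scale criteria for logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 256, 2009.

[13] Liu, L. and Wang, Z. One-point gradient estimators for zeroth-order stochastic gradient Langevin dynamics. In *OPT2020: Workshop on Optimization for Machine Learning*, 2020.

[14] Naldi, E., Rando, M., Rosasco, L., and Villa, S. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

[15] Otto, F. and Reznikoff, M. G. A new criterion for the logarithmic Sobolev inequality and two applications. *Journal of Functional Analysis*, 243, 2007.

[16] Raginsky, M., Rakhlin, A., and Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In *COLT*, 2017.

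[17] Roy, A., Shen, L., Balasubramanian, K., and Ghadimi, S. Stochastic zeroth-order discretizations of Langevin diffusions for Bayesian inference. arXiv:1902.01373, 2019.

[18] Talagrand, M. *Mean Field Models for Spin Glasses*. Springer, 2011.

[19] Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[20] Zhang, H., Wu, W., Zhang, C., et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

[21] Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## Appendix A. Proof Sketch

For Theorem 5.4 we lower the loss on a gated cap of mass about $p$. The log-Sobolev constant becomes about $1/p$, while Lemma 5.3 shows that finding the cap takes $\eta/p$ queries.

For Theorem 5.5 we place about $\Delta$ such caps in series. A single landscape would not suffice, because the same low points could be reused at every cap. We therefore add a *clock* coordinate along which the landscape is slowly replaced. To stop the algorithm from jumping ahead on the clock, each well lies in a hidden direction. That direction can be discovered only through the cap in the preceding well. The masses of the wells grow geometrically, so the Poincaré constant stays near $1/p$. For Theorem 5.6 we deepen the last well.

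## Appendix B. Proof of Main Results

We use two standard facts. First, a $\frac12$-strongly convex potential has log-Sobolev and Poincaré constants at most $2$. A perturbation of oscillation $A$ multiplies these constants by at most $e^A$ [2]. Second, if $v$ is uniform on the unit sphere of $\mathbb R^n$ and $u>0$, then [3]
$$\mathbb P(\langle v,x\rangle\ge u)\le\exp\big(-nu^2/(2\|x\|^2)\big). \tag{B.1}$$

### B.1. Proof of the Lemmas

**Proof of Lemma 5.1** Take a $\frac1{2k}$-net of the unit sphere with at most $(5k)^{d+1}$ points. The norm $\|G\|$ is at most twice its maximum over $k$-tuples from the net. Hence
$$\mathbb P(\|G\|>k\sqrt d)\le(5k)^{k(d+1)}e^{-k^2d/8}\le e^{-kd}.$$
Since $\|D\Theta\|\le d^{-1/2}$ and $\|D^2\Theta\|\le C/d$, the chain rule gives (5.1).

On the ball of radius $2\sqrt d$, the last coordinate of $\Theta$ is at least $1/\sqrt5$. Therefore $\|\Theta(x)-\Theta(x')\|\ge c\|x-x'\|/\sqrt d$ and $\langle\Theta(x),\Theta(x')\rangle\ge-3/5$. The covariance equals $\eta\langle\Theta(x),\Theta(x')\rangle^k$, so (5.2) follows. ■

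**Proof of Lemma 5.2** Let $Z$ be the total mass. Differentiating in $G$ gives
$$\|\nabla_G\log Z\|^2=a^2\eta\,\mathbb E_{y,y'}\langle\Theta(z+y),\Theta(z+y')\rangle^k,$$
where $y,y'$ are independent samples of the normalized measure.

On the convex set $\mathcal K=\{\|G\|\le k\sqrt d\}$, this measure has density at most $e^{2d/k^3}$ with respect to $\nu$. So, outside probability $e^{-cd}$, both points have norm at most $2\sqrt d$ and are at distance at least $\sqrt d$. By (5.2), $\log Z$ is $d^{-1}$-Lipschitz on $\mathcal K$.

Extend it to a globally $d^{-1}$-Lipschitz function and apply Gaussian concentration. There is a number $\zeta$ such that $|\log Z-\zeta|\le1/4$ outside probability $3e^{-kd}$. Now $\mathbb EZ=1$ and $\mathbb EZ^2\le e^\eta$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to $\mathbb EZ$. Thus $|\zeta|\le1/2$, which proves the first claim.

For $a=1$, weighting by $e^{-g(x)-\eta/2}$ turns the law of $g(x)$ into $\mathcal N(-\eta,\eta)$. The expected mass violating one of the two conditions is therefore at most $e^{-0.08\eta}+e^{-cd/k^2}$. Markov's inequality finishes the proof. ■

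**Proof of Lemma 5.3** The observations are at most $2N$ linear functionals of $G$. Let $\Pi$ project onto their span. Orthonormalizing them in order produces conditionally standard Gaussian observations, so $\mathbb E\|\Pi G\|_2^2\le2N$.

Among the points with $\Gamma(x_i)>0$, choose a maximal $\sqrt d/\Lambda$-separated subset $x'_1,\dots,x'_M$. Put $\Phi=\sqrt\eta\sum_l\Theta(x'_l)^{\otimes k}$. By (5.2), each cross term in $\|\Phi\|_2^2$ is at most $\eta e^{-c\Lambda^2}\le\eta/N$. Hence $\|\Phi\|_2^2\le2M\eta$. Since $\Pi\Phi=\Phi$,
$$M\eta/4\le-\sum_lg(x'_l)=-\langle\Pi G,\Phi\rangle\le\|\Pi G\|_2\sqrt{2M\eta}.$$
It follows that $\mathbb EM\le64N/\eta$.

Suppose a point with open gate has $\langle v,x_i\rangle>t$, and let $x'_l$ be its nearest center. Then either $\langle v,x_i-x'_l\rangle>4/\sqrt\Lambda$ or $\langle v,x'_l\rangle>t-4/\sqrt\Lambda$. By (B.1), the first event has probability at most $e^{-7\Lambda}$ for each $i$. The second has probability at most $Cp$ for each $l$, because $t^2\le2\Lambda$ and $\|x'_l\|^2\le d(1+1/k)$. The total is at most $Ne^{-7\Lambda}+Cp\,\mathbb EM\le CNp/\eta$. ■

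We will use Lemma 5.2 uniformly in $z$. Apply it on a $d^{-1}$-net and interpolate by (5.1). The margins in its two conditions keep the gate fully open between net points. With probability $1-o(1)$, for all $z\in V$ with $\|z\|\le R$,
$$\int e^{-g(z+y)-\eta/2}\,\nu(dy)\le4,\qquad \int_{\Gamma(z+y)=1}e^{-g(z+y)-\eta/2}\,\nu(dy)\ge\frac14. \tag{B.2}$$
Since $\sup|g|\ll R^2$, the region $\|z\|>R$ has negligible mass. So $e^{-g-\eta/2}\nu$ has total mass between $c$ and $C$ on $\mathbb R^d$.

### B.2. Proof of Theorem 5.4

Let $v$ be a uniform unit vector independent of $G$. Put $e^A=C_1t/p$ for a large constant $C_1$, and define
$$L^\circ(x)=\tfrac12\|x\|^2+g(x)+\tfrac\eta2,\qquad L(x)=L^\circ(x)-A\,\Gamma(x)\,\chi\big(t(\langle v,x\rangle-t)\big).$$
Call the instance *good* if (5.1) holds and (B.2) holds for $V=\mathbb Rv$. This has probability $1-o(1)$.

On a good instance, $L^\circ$ is $\frac12$-strongly convex, and we may take $T=C\Lambda^2$. The log-Sobolev constant is at most $2e^A\le\kappa/T$. For $\mathbb P_0=\nu$, the density ratio is at most $e^{2\sup|g|+A}\le e^d$.

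Let $\mathcal A=\{\|x\|\le2\sqrt d,\ \langle v,x\rangle\ge t\}$. Outside $\mathcal A$ we have $L=L^\circ$, so $(2\pi)^{-d/2}e^{-L}$ has mass at most $C$ there. By (B.2), its mass on $\{\Gamma=1,\ t+1/t\le\langle v,x\rangle\le t+2/t\}$ is at least $ce^Ap/t=cC_1$. Thus $\omega(\mathcal A)\ge0.9$.

Run the algorithm on $L^\circ$. This run is independent of $v$. The function $L^\circ-L$ is nonnegative and differentiable, so its gradient vanishes wherever it does. By Lemma 5.3, the runs on $L$ and $L^\circ$ coincide except with probability $CNp/\eta\le C/\Lambda$.

By (B.1), the output on $L^\circ$ has $\|X\|>3\sqrt d$ or $\langle v,X\rangle\le t/2$ with probability $1-o(1)$. In both cases $\mathrm{dist}(X,\mathcal A)\ge1$. Averaging yields a good instance with $\mathbb P(\mathrm{dist}(X,\mathcal A)\ge1)\ge0.8$, and (5.3) follows. ■

### B.3. Proof of Theorem 5.5

We build the loss on pairs $(s,x)\in\mathbb R\times\mathbb R^d$. The extra coordinate is absorbed by the slack in the stated bounds.

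**Step 1: construction.** Set
$$\ell=\frac{\sqrt d}{k^{13}},\quad S=d^2,\quad\varepsilon=\frac1\Lambda,\quad m=\Big\lfloor\min\Big(\frac\Delta2,\frac{\ell^2}{20}\Big)\Big\rfloor,\quad h_j=\Lambda^2+j .$$
Then $h_m\le\ell^2/10$. Let $r_0>0$ solve $\frac{1-\varepsilon}2r_0-\frac1{r_0}=t$, so that $r_0^2/8=t^2/2+O(1)$.

Fix a unit vector $v_{-1}$. For $0\le j\le m$, draw $v_j$ uniformly from the unit sphere of $v_{j-1}^\perp$. Independently, draw copies $G_0,\dots,G_{m+1}$ of $G$.

*Period* $j$ is the interval $I_j=[6jS,(6j+7)S]$, for $0\le j\le m$. It consists of *phases* $0,\dots,6$, each of length $S$. Its last phase is the first phase of the next period. In period $j$ there are three centers,
$$c_0=0,\qquad c_1=\ell v_{j-1},\qquad c_2=\alpha v_{j-1}+rv_j,$$
with depths $D_0=0$, $D_1$ and $D_2$. The parameters start at $(\alpha,r,D_1,D_2)=(\ell,r_0,h_{j-1},-d)$, with tensor $G_j$, and change as follows.

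| Phase | Change |
|---|---|
| 0, 2, 6 | none |
| 1 | $D_2$ rises to $h_j$ |
| 3 | $r$ rises to $\ell$ |
| 4 | $\alpha$ falls to $0$ |
| 5 | $D_1$ falls to $-d$; the tensor is $G_j\cos\vartheta+G_{j+1}\sin\vartheta$, with $\vartheta$ rising from $0$ to $\pi/2$ |

All changes follow a fixed smooth monotone profile that is constant near the ends of the phase. In period $0$ we omit $c_1$ and take $\alpha\equiv0$. Outside $I=\bigcup_jI_j$ we freeze the parameters. Define $g(s,x)$ and $\Gamma(s,x)$ by (4.2) and (4.3), using the current tensor.

For a probability vector $\lambda$, write $c_\lambda=\sum_i\lambda_ic_i$ and
$$F(\lambda)=\langle c_\lambda,x\rangle-\frac\varepsilon2\|c_\lambda\|^2+\sum_i\lambda_i\Big(D_i-\frac{1-\varepsilon}2\|c_i\|^2\Big),\qquad H(s,x)=\max_\lambda F(\lambda)\ge0 .$$
The loss is
$$L(s,x)=\tfrac12\,\mathrm{dist}(s,I)^2+\tfrac12\|x\|^2+g(s,x)+\tfrac\eta2-\Gamma(s,x)H(s,x).$$
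If $\|x\|\le2\sqrt d$, a center of depth $-d$ receives no weight, since moving its weight to $c_0$ increases $F$. So the definitions of $\Gamma H$ agree where periods overlap.

Let $\mu$ be the measure with density $(2\pi)^{-d/2}e^{-L}$. Let $\mu^\circ\le\mu$ be the same measure without the term $\Gamma H$. We identify a clock interval with its product with $\mathbb R^d$.

**Step 2: smoothness and marginals.** Let $V_j=\mathrm{span}(v_{j-1},v_j)$. Call the instance *good* if all $\|G_j\|\le k\sqrt d$ and (B.2) holds with $V=V_j$ for all $j$ and all $s\in I_j$. The tensor is standard Gaussian at each $s$. A union bound over a $d^{-1}$-net in $(s,z)$ therefore shows that the instance is good with probability $1-o(1)$. Steps 2–4 concern good instances. On them, (5.1) holds jointly in $(s,x)$ up to constants.

Consider $\|x\|\le2\sqrt d$. The map $(\lambda_1,\lambda_2)\mapsto c_\lambda$ has least singular value at least $r/2\ge1$. So $F$ is $\varepsilon$-strongly concave and has a unique maximizer $\lambda^*$. Comparing optimality conditions shows that $\nabla_xH=c_{\lambda^*}$ is $\varepsilon^{-1}$-Lipschitz in $x$. The first two clock derivatives of $F$, $\nabla_\lambda F$ and $\nabla_xF$ are $O(d/S)$. Hence $\lambda^*$ is $C\Lambda/d$-Lipschitz in $s$. We obtain
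$$0\le H\le C\ell\sqrt d,\qquad\|\nabla H\|\le C\ell,\qquad \mathrm{Lip}(\nabla H)\le C\Lambda .$$
Combining this with (5.1), we may take $T=C\Lambda$. We also have $|\partial_sL|\le1$ on $I$, and $\|\nabla_xL-x\|\le CR/k$ everywhere.

In period $j$, write $x=z+y$ with $z\in V_j$ and $y\in V_j^\perp$, and put $\xi=(s,z)$. The function $H$ depends only on $\xi$, and $H\|\nabla^2\Gamma\|\le C/k$. Thus $L$ is $\frac12$-strongly convex in $y$.

By (B.2), the marginal $\bar\mu$ of $\xi$ has density within constant factors of $e^{-U}$ on $\|z\|\le R$, where
$$U=\tfrac12\|z\|^2-H=\min_\lambda\Big\{\tfrac12\|z-c_\lambda\|^2+\varphi(\lambda)\Big\},\qquad \varphi(\lambda)=\sum_i\lambda_i\Big(\tfrac{1-\varepsilon}2\|c_i-c_\lambda\|^2-D_i\Big). \tag{B.3}$$
The function $\varphi$ is concave, and
$$\tfrac16\min_i\|z-c_i\|^2-h_j\le U\le\min_i\big(\tfrac12\|z-c_i\|^2-D_i\big). \tag{B.4}$$
The region $\|z\|>R$ has mass at most $e^{-R^2/4}$ per unit of clock. Consequently $\mu(I_j)\le CSe^{h_j}$, and each of phases 2–6 has mass at least $cSe^{h_j}$.

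Let $\mathbb P_0$ be $\omega$ conditioned on phase 2 of period $0$. It depends only on $(G_0,v_0)$. Its density ratio is at most $Ce^m\le e^\Delta$.

**Step 3: an inequality for one period.** Let $f$ be smooth and compactly supported. Write $\mathcal E=\int\|\nabla f\|^2d\mu$, and let $\mathcal E_j$ be the same integral over $I_j$. Put $\bar f(\xi)=\mathbb E[f\mid\xi]$. We have
$$\nabla\bar f=\mathbb E[\nabla_\xi f\mid\xi]-\mathrm{Cov}(f,\nabla_\xi L\mid\xi).$$
The conditional Poincaré inequality therefore gives
$$\int_{I_j}(f-\bar f)^2d\mu\le2\mathcal E_j,\qquad\int_{I_j}\|\nabla\bar f\|^2d\bar\mu\le C\Lambda^2\mathcal E_j. \tag{B.5}$$

*Tails.* The marginal potential $\bar U$ satisfies $\langle z,\nabla_z\bar U\rangle\ge\frac12\|z\|^2-CR^2/k^2$. At fixed $s$, integration by parts gives
$$\int u^2\big(\langle z,\nabla_z\bar U\rangle-2\big)d\bar\mu=2\int u\langle z,\nabla_zu\rangle\,d\bar\mu\le\int\big(\tfrac14u^2\|z\|^2+4\|\nabla_zu\|^2\big)d\bar\mu .$$
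Hence, for $u=\bar f$ minus any constant,
$$\int_{\|z\|>R/2}u^2d\bar\mu\le\int_{\|z\|\le R/2}u^2d\bar\mu+C\int\|\nabla u\|^2d\bar\mu. \tag{B.6}$$

*Paths.* Tile $I_j\times V_j$ by closed cubes of side $1/d$. Let $\bar f_Q$ be the Lebesgue mean of $\bar f$ on a cube $Q$. Suppose a continuous path in $\|z\|\le R/2+1$ joins $Q$ to $Q'$, and $U\le u_0$ along it. Then
$$\int_Q(\bar f-\bar f_{Q'})^2d\xi\le d^Ce^{u_0}\mathcal E_j. \tag{B.7}$$
Indeed, the cubes meeting the path form a face-connected family of at most $d^C$ cubes. On each of them, $\bar\mu$ has density at least $ce^{-u_0}$, since $\|\nabla U\|\le d$. Apply the Euclidean Poincaré inequality to adjacent pairs, then Cauchy–Schwarz and (B.5).

Choose three anchor cubes. The first contains $z=0$ at the start of the period. The second and third contain $c_1$ and $c_2$, respectively, in the middle of phase 2. Call their means $a_j$, $b_j^-$ and $b_j$. Period $0$ has no second anchor.

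Every $\xi$ with $\|z\|\le R/2$ is joined to an anchor by a path on which $U\le U(\xi)$. The path has three parts.

1. Move $z$ straight to $c_{\lambda^*}$. The bound on $U$ follows from (B.3).
2. Move $\lambda$ to a vertex $i$ without increasing $\varphi$. This is possible because a concave function on a line is nonincreasing in one direction from any given point. We reach $c_i$ with $-D_i\le U(\xi)$.
3. Follow $c_i(s)$ to its anchor. By construction, $D_i$ does not decrease on the way.

Points that are sent to the first anchor have $U(\xi)\ge0$, so their cubes have total mass at most $d^C$. Summing (B.7) over all cubes, and using (B.5) and (B.6), we get
$$\mathcal I_j:=\int_{I_j}(f-b_j)^2d\mu\le d^C\mathcal E_j+CSe^{h_j}(b_j^--b_j)^2+d^C(a_j-b_j)^2. \tag{B.8}$$
The middle term is absent when $j=0$.

*The bottleneck.* Let $j\ge1$. Consider the box formed by phase 2 and the points
$$z=c_1+wv_{j-1}+uv_j,\qquad |w|\le1,\quad 0\le u\le r_0 .$$
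By (B.4), $\bar\mu$ has density at least $cpe^{h_j}$ there. Let $\beta^-$ and $\beta^+$ be the Lebesgue means of $\bar f$ over the parts $u\le1$ and $u\ge r_0-1$. Integrating along $v_j$ and using (B.5),
$$(\beta^+-\beta^-)^2\le\frac{r_0}{2S}\int_{\rm box}\|\nabla\bar f\|^2d\xi\le\frac{C\Lambda^{5/2}}{Spe^{h_j}}\,\mathcal E_j .$$
Each end of the box is joined to its anchor by paths with $U\le C-h_j$. So (B.7) bounds both $(\beta^--b_j^-)^2$ and $(\beta^+-b_j)^2$ by $d^Ce^{-h_j}\mathcal E_j$. Thus (B.8) becomes
$$\mathcal I_j\le\big(C\Lambda^{5/2}/p+d^C\big)\mathcal E_j+d^C(a_j-b_j)^2. \tag{B.9}$$

**Step 4: joining the periods.** Put $\mathcal I=\sum_j\mathcal I_j$. Consecutive periods share a phase of mass at least $cSe^{h_j}$, so
$$\sum_{j<m}Se^{h_j}(b_j-b_{j+1})^2\le C\mathcal I. \tag{B.10}$$

On $I$, the measure $\mu^\circ$ is strongly log-concave in $x$, and its clock marginal is within constant factors of Lebesgue measure. The argument for (B.5), with $\xi=s$, gives a constant $\bar a$ such that $\int_I(f-\bar a)^2d\mu^\circ\le d^C\mathcal E$. On the first anchor cube of each period we have $H=0$, so $\mu=\mu^\circ$ there. Hence $(a_j-\bar a)^2\le d^C\mathcal E$.

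In phase 2 of period $0$, we have $\varphi\le0$ on the whole edge from $c_0$ to $c_2$, because $h_0\ge r_0^2/2$. So (B.7) gives $(a_0-b_0)^2\le d^C\mathcal E$. Comparing $a_j,\bar a,a_0,b_0,\dots,b_j$ in turn and using (B.10),
$$(a_j-b_j)^2\le d^C\mathcal E+Cme^{-\Lambda^2}\mathcal I .$$
Insert this in (B.9) and sum over $j$. Since $d^Ce^{-\Lambda^2}=o(1)$, we find $\mathcal I\le(C\Lambda^{5/2}/p+d^C)\mathcal E$.

Cauchy–Schwarz gives $(b_j-b_m)^2\le C\sum_{i\ge j}e^{(i-j)/2}(b_i-b_{i+1})^2$. With (B.10), this yields $\sum_jSe^{h_j}(b_j-b_m)^2\le C\mathcal I$. Therefore $\int_I(f-b_m)^2d\mu\le C\mathcal I$.

It remains to treat the two half-lines outside $I$. There the density is a Gaussian factor in $s$ times its value at the endpoint. At fixed $x$, apply the one-dimensional Hardy inequality
$$\int_{-\infty}^0u^2e^{-s^2/2}ds\le C\int_0^1(u^2+u'^2)\,ds+C\int_{-\infty}^0u'^2e^{-s^2/2}ds,$$
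and its mirror image, using $|\partial_sL|\le1$ on $I$. We conclude that the Poincaré constant of $\omega$ is at most
$$C\Lambda^{5/2}/p+d^C\le\kappa/T,$$
provided $C_0$ is large enough.

**Step 5: where a direction is visible.** For $j\ge1$, define $L^{(j)}$ by deleting $c_2$ in period $j$ and setting $H=0$ after that period. This loss does not depend on $v_j,\dots,v_m$, and
$$L\le L^{(j+1)}\le L^{(j)}.$$
Call a point *$j$-exposed* if $L\ne L^{(j)}$ there. At all other points, the gradients agree too. We claim that a $j$-exposed point has $\Gamma>0$ and satisfies one of the following:

- (a) it lies in phases 0–3 of period $j$, and $\langle v_j,x\rangle>t$;
- (b) $\langle v_i,x\rangle\ge\ell/5$ for some $i\ge j$.

Suppose (b) fails. In periods after $j$, each nonzero center has $\|c_i\|\ge\ell$, $\langle c_i,x\rangle\le0.29\|c_i\|^2$ and $D_i\le0.1\|c_i\|^2$. Hence $F\le0$ and $H=0$ there.

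In period $j$, transfer the weight $\lambda_2$ to $c_1$ and $c_0$, in proportions $\alpha/\ell$ and $1-\alpha/\ell$. This lowers $F$ by at most
$$\lambda_2\Big[r\langle v_j,x\rangle+D_2-\frac\alpha\ell D_1-\frac{1-\varepsilon}2(r^2+\alpha^2-\alpha\ell)\Big].$$
In phases 4–6, the bracket is at most $\big(0.3-\frac38(1-\varepsilon)\big)\ell^2<0$. In phases 0–3, it is at most $r\langle v_j,x\rangle+1-\frac{1-\varepsilon}2r^2$. This is nonpositive when $\langle v_j,x\rangle\le t$, because $r\ge r_0$. The claim follows.

**Step 6: counting queries.** Let $N$ be the query budget, $J=\lceil m/2\rceil$ and $N_0=4N/J$. Fix $1\le j\le J$ and run the algorithm on $L^{(j)}$. Stop it before it makes more than $N_0$ queries at clock values that involve $G_j$. Let $B_j$ be the event that this stopped run queries a $j$-exposed point.

The run depends on $G_j$ only through observations of the kind in Lemma 5.3. It does not depend on $v_j,\dots,v_m$. Lemma 5.3 handles case (a), and (B.1) handles case (b). Thus
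$$\mathbb P(B_j)\le CN_0p/\eta+Nme^{-c\ell^2}\le C/\Lambda,$$
where we used $m\ge c\Delta/k^{26}$ and $N\le\kappa d\Delta/\Lambda^{142}$.

Now suppose that the run on $L$ queries a $J$-exposed point. That point is $j$-exposed for every $j\le J$. Each query involves at most two tensors, so at least $J/2$ of the tensors $G_1,\dots,G_J$ are involved in at most $N_0$ queries. For each such $j$, the runs on $L$ and $L^{(j)}$ agree up to the first $j$-exposed query, so $B_j$ occurs. By Markov's inequality, this has probability at most $C/\Lambda$.

Hence the runs on $L$ and $L^{(J)}$ coincide with probability $1-o(1)$. Let
$$\mathcal A=\Big\{(s,x):\ \|x\|\le2\sqrt d,\ \max_{i\ge J}\langle v_i,x\rangle\ge\ell/5\Big\}.$$
By (B.1), the output on $L^{(J)}$ is at distance at least $\ell/10$ from $\mathcal A$ with probability $1-o(1)$.

After period $J$, the measures $\mu$ and $\mu^\circ$ agree outside $\mathcal A$. On a good instance, therefore, $\mu(\mathcal A^c)\le CS(e^{h_J}+m)$, while the total mass is at least $cSe^{h_m}$. Since $\Delta\ge C_0$ makes $m$ large, $\omega(\mathcal A)\ge0.9$. Averaging over instances gives (5.3). ■

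### B.4. Proof of Theorem 5.6

Use the construction of Section B.3 with $m=\lfloor\ell^2/20\rfloor$, and append a final period to $I$. Its phase 0 is phase 6 of period $m$. It has two centers, $0$ and $\ell v_m$, and four further phases of length $S$.

1. Interpolate from $\Gamma$ to the radial gate $\Gamma'(x)=\chi(1-\|x\|^2/(4d))$.
2. Replace $g+\eta/2$ by $ag+a^2\eta/2$, with $a$ falling from $1$ to $0$. At the same time, raise the depth of $\ell v_m$ to $\ell^2/10$.
3. Replace $(\Gamma'H)(x)$ by $\theta^2(\Gamma'H)(x/\theta)$, with $\theta$ rising from $1$ to $\theta_1$, where $\theta_1^2\ell^2/10=d\Lambda^2$.
4. Change nothing.

*The assumptions still hold.* Dilation preserves the Hessian bounds in $x$. The clock derivatives remain small, because $\theta_1^2\ell\sqrt d/S=o(1)$. So $T=C\Lambda$ still works, and $L$ remains strongly convex in $y$.

In this period, read $\theta R$ for $R$, with $\theta=1$ before the dilation. The marginal is comparable to $e^{-U}$ on $\|z\|\le\theta R$, where $U$ has the form (B.3) with the dilated center and depth. In phases 0–1 this follows from (B.2). In phase 2 it follows from Lemma 5.2 on a net, since the set $\Gamma'<1$ has mass at most $e^{-cd}$. We add this event to the definition of a good instance. In phases 3–4 it is a Gaussian tail bound. The gradient bound behind (B.6) scales by $\theta$ as well.

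The depth never decreases in this period, so we put the anchor of the nonzero center in phase 4. There is no bottleneck. Step 3 gives
$$\mathcal I_{m+1}\le d^C\mathcal E_{m+1}+d^C(a_{m+1}-b_{m+1})^2 .$$
Step 4 then applies with $b_{m+1}$ in place of $b_m$, because it uses the mass bound only for the periods before the last. Thus (P) holds. The total mass is at most $d^Ce^{d\Lambda^2}$, so Assumption 4.3 holds with $\Delta=2d\Lambda^2$.

*The last well is not found.* In the final period, an exposed point satisfies $\|x\|\le2\theta\sqrt d$ and $\langle v_m,x\rangle\ge\theta\ell/5$. By (B.1), this has the same negligible probability as case (b). Treat the output $X$ as one more query. Step 6 shows that $L(X)=L^{(J)}(X)$ with probability $1-o(1)$.

On good instances, $L^{(J)}\ge-Cd/k^3-C\ell\sqrt d\ge-d$ everywhere. At the final center, $L\le-d\Lambda^2$. Averaging over instances gives a good instance on which $L(X)-\min L\ge d\Lambda^2/2$ with probability at least $0.8$. ■
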